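# Partitioning Balanced Hypergraphs Under the Multilinear SVD Condition: Lower Bounds and Optimal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by multilinear SVD succeeds whenever the Gram matrix of the flattened affinity tensor is close, in operator norm, to that of disjoint cliques. Since the tensor is expensive to compute, the method is run on sampled entries. In this paper, we determine how many entries any algorithm must read under this condition. We consider unweighted $m$-uniform hypergraphs with fixed $m\ge3$, $n$ vertices and $k$ equal clusters. The relative perturbation $\eta$ lies between a constant multiple of $\sqrt{k\log n/n}$ and a small constant. We show that the best possible misclustered fraction is $\Theta(\eta^2)$. For every expected error $\varepsilon$ between a constant multiple of $\eta^2$ and a small constant, the optimal expected number of adaptive queries is
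$$\Theta\big(n\min\{k^{m/2},\eta n\}+k^m\log(1/\varepsilon)\big).$$
In contrast, uniform column sampling and Nyström approximation with vertex landmarks need $\Omega(nk^{m-1})$ queries.

## Introduction

Multi-way affinities allow one to group data that pairwise similarities cannot separate. A standard approach flattens the $m^{th}$-order affinity tensor and clusters the rows of its leading left singular vectors (Govindu 2005; Chen and Lerman 2009). Ghoshdastidar and Dukkipati (2015) gave a worst-case guarantee for this approach. For $k$ equal clusters, it states that a relative perturbation $\eta$ of the Gram matrix leads to a misclustered fraction $O(k\eta^2)$. To avoid computing $n^m$ affinities, they also proposed column sampling with rejection and a tensor Nyström method. They did not determine how much sampling the guarantee can withstand.

Several related sampling problems have been studied. In a balanced planted model, Ghoshdastidar and Dukkipati (2017) showed that order $nk^{2m-1}\log^2n$ sampled edges suffice. That model is random and allows a dense background, so it is not comparable with the worst-case condition. Nearly linear sampling is known for incoherent tensors of fixed rank (Krishnamurthy and Singh 2013; Luo et al. 2026). Nearly tight query bounds are known for the top eigenvector of a bounded symmetric matrix (Bhattacharjee, Musco, and Rutkowski 2026). For pairwise same-cluster queries, the complexity is $\Theta(nk)$ (Mazumdar and Saha 2017). We know of no earlier lower bound for the present problem in which the exponent of $k$ grows with $m$.

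Two natural guesses for the cost per vertex are $k$, the cost of comparing it with one representative hyperedge from each cluster, and $k^{m-1}$, the cost of the Nyström method. For large $n$, the answer is their geometric mean, $k^{m/2}$.

All results below concern equal clusters and the parameter range given in the abstract. **(1)** We construct two families of hypergraphs that satisfy the multilinear SVD condition, and that together force the stated number of queries on every adaptive algorithm. **(2)** We show that the two existing sampling schemes need $\Omega(nk^{m-1})$ queries. **(3)** We give an algorithm that matches the lower bound up to constants. **(4)** This algorithm attains error $O(\eta^2)$, which removes the factor $k$ from the earlier guarantee, and we show that no smaller order is possible.

The algorithm builds on known tools. Its sampling step is length-squared sampling (Frieze, Kannan, and Vempala 2004), implemented by rejection. The usual analysis of such sampling (Rudelson and Vershynin 2007) would lose logarithmic factors and a power of $1/\varepsilon$. To avoid these losses, we apply the Grothendieck argument of Guédon and Vershynin (2016) to each cluster separately. We then round as in DBSCAN (Ester et al. 1996) and refine by voting, as is common for block models (Gao et al. 2017). Our first hard family is a version of planted parity constraints (Feldman, Perkins, and Vempala 2015).

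## Affinity queries and the main result

Let $\mathcal V$ be a set of $n=ks$ vertices, where $k\ge2$, and fix $m\ge3$. A balanced labeling $\psi:\mathcal V\to[k]$ has clusters $C_a=\psi^{-1}(a)$ of size $s$. The affinity tensor of an unweighted hypergraph equals one at every ordering of a hyperedge, and zero elsewhere. Its flattening $\widehat W$ has a row for each vertex and a column for each ordered $(m-1)$-tuple. We write $G=\widehat W\widehat W^T$, and $\|\cdot\|$ denotes the operator or Euclidean norm.

The *ideal* hypergraph of $\psi$ consists of all $m$-subsets of clusters. Its Gram matrix $G^*_\psi$ is block diagonal, and the entries within blocks lie between $(s-m)^{m-1}$ and $s^{m-1}$. Let $\Pi$ be the projection whose entries are $1/s$ within clusters and zero elsewhere. Then
$$\|G^*_\psi-s^m\Pi\|\le m^2s^{m-1}.\tag{1}$$

**Definition 1.** *The class $\mathcal H_\psi(\eta)$ consists of the unweighted $m$-uniform hypergraphs with $\|G-G^*_\psi\|\le\eta s^m$.*

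For equal clusters, this is the perturbation hypothesis in Proposition 4 of Ghoshdastidar and Dukkipati (2015), with $\eta=2^{-m-4}n^{-\alpha}$. Their error bound is $kn^{-2\alpha}$, and their other hypotheses hold once $s$ exceeds a constant.

**Definition 2.** *A query asks whether an $m$-set is a hyperedge. The error of an output $\hat\psi:\mathcal V\to[k]$ is the fraction of vertices where it differs from $\psi$, minimized over permutations of labels. We denote by $Q(n,k,\eta,\varepsilon)$ the least $Q$ for which some randomized adaptive algorithm has expected error at most $\varepsilon$, and makes at most $Q$ queries in expectation, for every balanced $\psi$ and every hypergraph in $\mathcal H_\psi(\eta)$.*

**Theorem 3.** *For each $m\ge3$ there is a constant $C$ such that the following holds whenever*
$$C\sqrt{\log n/s}\le\eta\le1/C.\tag{2}$$

1. *If $C\eta^2\le\varepsilon\le1/C$, then*
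$$Q(n,k,\eta,\varepsilon)=\Theta\big(n\min\{k^{m/2},\eta n\}+k^m\log(1/\varepsilon)\big).$$
2. *No algorithm has expected error below $\eta^2/256$ on all these hypergraphs, even if it reads every entry.*

All implied constants depend only on $m$. If $\eta n\ge k^{m/2}$, the formula reduces to $\Theta(nk^{m/2})$ for every permitted $\varepsilon$. In that range, optimal accuracy costs only a constant factor more than constant accuracy.

## Lower bounds

Throughout this section, we assume (2) with $C$ sufficiently large, and $C\eta^2\le\varepsilon\le1/C$. The bound in (1) is then at most $\eta s^m/4$. So $\|G-s^m\Pi\|\le\eta s^m/2$ implies membership in $\mathcal H_\psi(\eta)$. We may assume that an algorithm never repeats a query.

We use the following form of Chernoff's inequality. A binomial variable with mean $\mu$ is within $O(\sqrt{\mu\log n}+\log n)$ of $\mu$, except with probability $n^{-3m}$.

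The query lower bounds rest on one coupling. Choose $\psi$ uniformly among balanced labelings, and choose $(x,y)$ uniformly among ordered pairs with different labels. Let $\psi'$ be obtained by exchanging the labels $a=\psi(x)$ and $b=\psi(y)$. The law of $(\psi,\psi',x,y)$ is unchanged when $\psi$ and $\psi'$ are interchanged.

**Lemma 4.** *Consider an algorithm with expected error at most $\varepsilon$ and expected cost at most $Q$, as in Definition 2. For each $\psi$, let $H_\psi$ be a random hypergraph that lies in $\mathcal H_\psi(\eta)$ with probability at least $1-n^{-m-1}$. Simulate the run on $H_\psi$ as a function of $\psi$ and a seed $\omega$, independent of $(\psi,x,y)$.*

*Then this run makes at most $\bar Q=Q+1$ queries in expectation. Moreover, the runs for $(\psi,\omega)$ and $(\psi',\omega)$ have the same output with probability at most $36\varepsilon$.*

*Proof.* Every run makes at most $n^m$ queries, which gives the first claim. The expected error is at most $\varepsilon+n^{-m-1}\le2\varepsilon$.

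Call a vertex *well placed* if its output class has at least two vertices, and more than $3/4$ of that class lies in the vertex's true cluster. Suppose that $t$ vertices are misclustered, and let $\hat C_c$ be the class matched to $C_c$. Since $\sum_c|\hat C_c\triangle C_c|=2t$, at most $8t/s$ clusters have $|\hat C_c\triangle C_c|\ge s/4$. In every other cluster, all of $\hat C_c\cap C_c$ is well placed. Thus at most $9t$ vertices are not well placed. In each run, $x$ therefore fails to be well placed with probability at most $18\varepsilon$.

The true clusters of $x$ under $\psi$ and $\psi'$ intersect only in $x$. If $x$ were well placed in both runs with the same class $\hat C$, we would have $\frac32|\hat C|<|\hat C|+1$. This is impossible for $|\hat C|\ge2$. □

### Zero-sum hypergraphs

The ideal hypergraph concentrates the edges at a vertex on one pattern of labels. One can spread them over $k^{m-2}$ patterns, and thin them, while nearly preserving the Gram matrix. The edges then become hard to find, even when all other labels are known.

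**Proposition 5.** $Q(n,k,\eta,\varepsilon)=\Omega(n\min\{k^{m/2},\eta n\})$.

*Proof.* Put
$$q=\min\big\{k,\lfloor(2^{-m-3}\eta s)^{2/(m-2)}\rfloor\big\}\ge1,\qquad p=q^{1-m/2}.$$
Split $[k]$ into blocks with sizes in $[q,2q)$, and identify each block of size $\ell$ with $\mathbb Z_\ell$. Give every $m$-set $e$ an independent uniform variable $U_e\in[0,1]$. Make $e$ a hyperedge if its labels lie in one block, they sum to zero in that block's group $\mathbb Z_\ell$, and $U_e\le\ell^{1-m/2}$.

We first check membership. Any $m-1$ vertices of a hyperedge determine the label of the last one. Hence $G_{uv}=0$ whenever $\psi(u)\ne\psi(v)$.

Let $u\ne v$ share a label in a block of size $\ell$. The number of ordered tuples of distinct other vertices that complete this label to a zero sum lies between $\ell^{m-2}(s-m)^{m-1}$ and $\ell^{m-2}s^{m-1}$. Each underlying set forms a hyperedge with both $u$ and $v$ with probability $\ell^{2-m}$, independently of the other sets. So $G_{uv}/(m-1)!$ is binomial. The same holds for $G_{uu}/(m-1)!$, and $\mathbb EG_{uu}\le\ell^{m/2-1}s^{m-1}\le\eta s^m/16$.

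With probability at least $1-n^{-m-1}$, all these entries therefore satisfy
$$|G_{uv}-s^{m-1}|=O\big(s^{m-2}\sqrt{\log n}\big),\qquad G_{uu}\le\eta s^m/8.$$
Here we used $m\ge3$. Bounding the operator norm by the largest absolute row sum gives $\|G-s^m\Pi\|\le\eta s^m/2$.

Now use the same variables $U_e$ and the same coins in both runs. Call a query *live* if $U_e\le p$. Earlier answers are independent of $U_e$, so the $\psi$-run makes at most $p\bar Q$ live queries in expectation.

If the runs ever differ, consider the first query with different answers. By symmetry, with conditional probability one half its answer is zero for $\psi$ and one for $\psi'$. Such a query is live and contains exactly one of $x,y$. The other of these two vertices has the unique label that completes the rest of the query.

Given $(\psi,\omega)$, a fixed query has this last property with probability at most $2\cdot\frac mn\cdot\frac1{k-1}$. Hence the runs differ with probability at most $4mp\bar Q/(n(k-1))$. By Lemma 4, this probability is at least $1/2$. So $\bar Q\ge n(k-1)/(8mp)$, and $1/p=\Theta(\min\{k^{m/2-1},\eta s\})$. □

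These hypergraphs are close to the ideal one in their Gram matrices, but need not be close to it as tensors. The multilinear SVD condition admits them, so any sampling scheme that retains the guarantee must handle them.

### Hidden columns

The second construction makes informative columns rare, and lets each of them reveal only half of a cluster.

**Proposition 6.** *There is a constant $C_1=C_1(m)\ge3$ such that $Q(n,k,\eta,\varepsilon)=\Omega(k^m\log(1/\varepsilon))$ whenever $\eta\ge C_1k^{1-m/2}$.*

*Proof.* Let $\rho=4k^{1-m}$, and note that $k\rho\le1/2$. Independently give each $(m-1)$-set $J$ a color $c(J)$. It equals each label with probability $\rho$, and is blank otherwise. Also give $J$ an independent uniform vector $\zeta^J\in\{0,1\}^{\mathcal V}$.

Set $T(v,J)=1$ if $v\notin J$, $c(J)=\psi(v)$ and $\zeta^J_v=1$, and set $T(v,J)=0$ otherwise. Make $e$ a hyperedge if $T(v,e\setminus v)=1$ for some $v\in e$.

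To check membership, regard $T$ as a matrix of the same shape as $\widehat W$, and put $N=\widehat W-T\ge0$. The following estimates hold together with probability at least $1-n^{-m-1}$.

The matrix $TT^T$ is block diagonal, and each entry is $(m-1)!$ times a binomial variable. Within a block, the off-diagonal means are $s^{m-1}(1-O(1/n))$ and the diagonal means are at most $2s^{m-1}$. Thus
$$\|TT^T-s^m\Pi\|=O\big(s^{m-1}\sqrt{\log n}\big).$$

For $u\notin J$, we have $N(u,J)\le\sum_{v\in J}T(v,J-v+u)$. Each vertex $u$ lies in $O(s^{m-2})$ colored sets, since their expected number is at most $n^{m-2}k\rho=4s^{m-2}$. Each colored set has at most $s$ ones in $T$. So the row sums of $N$ are $O(s^{m-1})$.

A column sum of $N$ is at most $\sum_{v\in J}|\{u\notin J:c(J-v+u)=\psi(v)\}|$, which is $O(sk^{2-m}+\log n)$. Since $\|N\|^2$ is at most the product of the largest row and column sums,
$$\|G-TT^T\|\le2\|T\|\|N\|+\|N\|^2=O\Big(s^m\sqrt{k^{2-m}+\log n/s}\Big).$$
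Membership follows when $C_1$ and $C$ are large.

We turn to the queries. A query $e$ *probes* the $m$ pairs $(v,e\setminus v)$ in a fixed order. The first probe $(v,J)$ with $c(J)=\psi(v)$ *discovers* $J$, and $v$ is its *discoverer*. Given all earlier probes, a probe makes a discovery with probability at most $\rho/(1-k\rho)\le2\rho$.

Let $K=\lfloor\frac18\log_2(1/\varepsilon)\rfloor$, and suppose that $\bar Q\le Kk^m/(64m)$. The expected number of discoveries is then at most $2m\rho\bar Q\le Kk/8$.

The vector $\zeta^J$ is irrelevant until $J$ is discovered. We may therefore draw independent uniform vectors $\zeta^{c,i}$ in advance, and assign $\zeta^{c,i}$ to the $i^{th}$ discovered set of color $c$. Use the same colors, vectors $\zeta^{c,i}$ and coins in both runs. Consider three events.

1. The $\psi$-run discovers at most $K$ sets of each of the colors $a$ and $b$.
2. The vectors $\zeta^{a,i}$ and $\zeta^{b,i}$ vanish at both $x$ and $y$, for all $i\le K$.
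3. Neither $x$ nor $y$ is a discoverer in either run.

If all three occur, the runs coincide, by induction on the probes. Indeed, a probe at any other vertex acts identically in the two runs. A probe at $x$ or $y$ discovers nothing, and gives $T=0$ in both runs.

By Markov's inequality, the first event fails with probability at most $1/4$. Given $\psi,a,b$, the number of vertices of $C_a$ at which all $2K$ vectors vanish is $\mathrm{Bin}(s,4^{-K})$. Since $\varepsilon\ge1/s$, we have $4^K\le s^{1/4}$. Chebyshev's inequality shows that this number is at least half its mean with probability at least $7/8$. The same holds for $C_b$.

Given $(\psi,\omega,a,b)$, the vertices $x,y$ are uniform in their clusters. So the first two events occur together with probability at least $\frac12\cdot\frac14\cdot16^{-K}\ge\sqrt\varepsilon/8$. The third fails with probability at most $4(Kk/8)/n\le K\varepsilon/2$.

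The outputs thus agree with probability at least $\sqrt\varepsilon/8-K\varepsilon/2>36\varepsilon$. This contradicts Lemma 4. □

### Column sampling and Nyström approximation

Call an algorithm *oblivious* if it fixes a possibly random list of queries in advance, although it may choose when to stop. Uniform column sampling with rejection is oblivious, because each column is read before it is rejected.

**Proposition 7.** *An oblivious algorithm with expected error at most $\varepsilon$ on all ideal hypergraphs makes $\Omega(nk^{m-1})$ queries in expectation on one of them.*

*Proof.* Apply the proof of Lemma 4 to the ideal hypergraphs. Two answers can differ only if the query contains exactly one of $x,y$, and its other vertices all have label $a$ or all have label $b$. For a fixed query, this has probability at most $4mk^{1-m}/n$.

If the expected cost is at most $Q$, the $\psi$-run exceeds $4Q$ queries with probability at most $1/4$. Hence
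$$\tfrac12\le\mathbb P(\text{outputs differ})\le\tfrac14+16mQk^{1-m}/n.\qquad\square$$

The Nyström method has the same limitation, even if its landmarks are chosen with knowledge of $\psi$. With $t$ landmarks it computes $nt^{m-1}$ entries. If $t\le k/2$, at least $3k/4$ clusters contain fewer than $m-1$ landmarks. On the ideal hypergraph, all unsampled vertices of these clusters receive the same zero row, and the error is bounded below by a constant.

### The smallest possible error

**Proposition 8.** *Under (2), no algorithm has expected error below $\eta^2/256$ for all $\psi$ and all hypergraphs in $\mathcal H_\psi(\eta)$.*

*Proof.* Let $\theta s=\lfloor\eta^2s/64\rfloor$, so that $\theta\ge\eta^2/128$. Form $\tilde\psi$ by moving $\theta s$ vertices of each cluster to the next cluster, cyclically. Let $H,\tilde H$ be the cluster indicator matrices with unit columns.

The largest absolute row and column sums give $\|H-\tilde H\|\le2\sqrt\theta$. So the two projections differ by at most $4\sqrt\theta\le\eta/2$. By (1), the ideal hypergraph of $\psi$ belongs to both $\mathcal H_\psi(\eta)$ and $\mathcal H_{\tilde\psi}(\eta)$. The errors of any output with respect to these two labelings sum to at least $\theta$. □

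## Adaptive partitioning algorithm

The matching algorithm uses hyperedges as landmarks, in place of vertices. It also accepts weights, so let $A\in[0,1]^{n\times n^{m-1}}$ be the flattened tensor. Define
$$M=s^{-m}AA^T,\qquad\kappa_S=s^{-m}\sum_{y\in S}\sum_JA_{yJ},\qquad\kappa=\kappa_{\mathcal V}.$$

To draw $\mathrm{Pool}(S,t)$, present each entry $(y,J)$ with $y\in S$ at Poisson rate $s^{-m}$ during the time interval $[0,t]$. Query each presented entry, and keep it with probability $A_{yJ}$. This costs $tk^m|S|/n$ queries in expectation, and kept items arrive at rate $\kappa_S$. We call $y$ the *root* of the item $(y,J)$.

A vertex $x$ *tests* this item by querying $A_{xJ}$, and *succeeds* with probability $A_{xJ}$. By Poisson thinning, the successes of a fixed $x$ with different roots $y\in S$ form independent Poisson processes with rates $M_{xy}$.

Let $\gamma=10^{-3}$ and $\Lambda=(1152/\gamma)^2$, and let $C_0$ be a large absolute constant.

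---

**Algorithm 1** Clustering with hyperedges as landmarks

**Given:** Query access to $A$; number of clusters $k$; accuracy $\delta$. Put $L=\lceil C_0\log(1/\delta)\rceil$ and $r=s/L$.

1. Include each vertex in a set $R$ independently with probability $1/L$.
2. Repeat the following $L$ times, and let $\bar Z$ be the average of the solutions.
   - (a) Draw $\mathrm{Pool}(R,\Lambda L)$. For each item $(y,J)$, read the restriction $w_J$ of column $J$ to $R$.
   - (b) Sum over the items to form $\widetilde M=\Lambda^{-1}\sum w_Jw_J^T/\|w_J\|_1$.
   - (c) Maximize $\langle\widetilde M-\frac1{2r}\mathbf 1\mathbf 1^T,Z\rangle$ over $Z\succeq0$ with entries in $[0,1]$ and row sums at most $2r$.
3. Call two vertices of $R$ *neighbors* if their rows in $\bar Z$ are within $\ell_1$ distance $r/10$. Call a vertex *dense* if it has at least $r/2$ neighbors. Let $f_1$ give each connected component of dense vertices its own label, and leave the other vertices blank.
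4. Draw $\mathrm{Pool}(R,L^2)$. Each $x\in R$ tests all items. Let $f_2(x)$ be the most frequent $f_1$-label among the roots of its successes.
5. Repeat the following three times. A vertex with no success stays blank.
   - (a) Draw $\mathrm{Pool}(R,L^2)$. Each $y\in\mathcal V$ tests items in order until its first success, and takes the root's $f_2$-label as $f_3(y)$.
   - (b) Draw $\mathrm{Pool}(\mathcal V,L)$. Each $x\in\mathcal V$ likewise takes the $f_3$-label of the root of its first success.
6. Give each vertex the majority of its three labels, or blank if there is none. Keep the $k$ largest classes, and add all remaining vertices to any of them.

---

**Proposition 9.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose that $\|M-\Pi\|\le\delta\le\delta_0$ and $s\ge\delta^{-2}\log n$. Then Algorithm 1 has expected error $O(\delta^2)$, and makes $O(n\kappa+k^m\log(1/\delta))$ queries in expectation.*

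It suffices to solve Step 2(c) to additive accuracy $\gamma r/16$, so the expected running time is polynomial. We have not optimized the constants.

## Analysis of the algorithm

Choose $C_0$ so that every term $e^{-cL}$ below, with $c$ an absolute constant, is at most $\delta^2$. Then choose $\delta_0$ small enough that, in particular, $L^2\delta\le\gamma/64$. This gives $r\ge L\log n/\delta$.

Write $E=M-\Pi$, and let $F$ be $M$ with its diagonal blocks set to zero. Then $F\ge0$ entrywise. Also $\|F\|\le2\delta$, because $F$ is $E$ with its diagonal blocks removed.

Put $R_a=R\cap C_a$. Call $R$ *regular* if $0.99r\le|R_a|\le1.01r$ for every $a$. By Chernoff's inequality, regularity fails with probability at most $\delta^2$.

For $S\subseteq R_a$ and $x\in C_a$,
$$L(M\mathbf 1_S)_x=|S|/r+L(E\mathbf 1_S)_x.\tag{3}$$
If $R$ is regular, the last term has absolute value at most $0.1$ for all but $101L^2\delta^2r$ vertices $x$. This follows from $\|E\mathbf 1_S\|^2\le\delta^2|S|$.

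### Weight leaving a cluster

We measure the weight leaving a cluster by
$$\chi_a=\frac1r\mathbf 1_{C_a}^TF\mathbf 1_R,\qquad\phi_a=\frac Lr\mathbf 1_{R_a}^TF\mathbf 1_R.$$

**Lemma 10.** $\sum_a\mathbb E(\chi_a^2+\phi_a^2)=O(\delta^2k)$.

*Proof.* We have $\mathbb E\chi_a=\mathbf 1_{C_a}^TF\mathbf 1/s$. Thus $\sum_a(\mathbb E\chi_a)^2\le\|F\mathbf 1\|^2/s\le4\delta^2k$. Also,
$$\operatorname{Var}\chi_a\le\|F\mathbf 1_{C_a}\|^2/(r^2L)\le4\delta^2/r.$$

Let $g=F\mathbf 1_R$. Its coordinates in $C_a$ depend only on $R\setminus C_a$. Given this set, $\phi_a$ has mean $\chi_a$ and variance at most $Lr^{-2}\sum_{x\in C_a}g_x^2$. The expected sum of these variances is at most
$$Lr^{-2}\,\mathbb E\|g\|^2\le4\delta^2kL/r\le4\delta^2k.\qquad\square$$

### Initial partition

Call a cluster $a$ *good* if $R$ is regular and
$$\sum_{x\in R_a}\|\bar Z_x-\mathbf 1_{R_a}\|_1\le\gamma r^2,\tag{4}$$
where $\bar Z_x$ is the row of $x$.

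We use two standard inequalities. Grothendieck's inequality gives $|\langle\Delta,Z\rangle|\le2\|\Delta\|_{\infty\to1}$ when $Z\succeq0$ has diagonal entries at most one. The contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) concerns independent uniform signs $\sigma_i$, and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$. It states that, over any bounded set of vectors $t$,
$$\mathbb E\sup_t\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\le2\,\mathbb E\sup_t\Big|\sum_i\sigma_it_i\Big|.$$

**Lemma 11.** *The expected number of clusters that are not good is $O(\delta^2k)$.*

*Proof.* Fix a regular $R$ and a cluster with $\phi_a\le\gamma/32$. Write $S=R_a$ and $S'=R\setminus S$, and consider one repetition of Step 2.

Column $J$ occurs in the pool with mean multiplicity $\Lambda Ls^{-m}\|w_J\|_1$. So $\mathbb E\widetilde M=LM_{RR}$, and we may write
$$\widetilde M_{SS}=\tfrac1r\mathbf 1\mathbf 1^T+LE_{SS}+\Delta,\qquad\mathbb E\Delta=0.$$

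We first bound $\Delta$. By polarization, $\|\Delta\|_{\infty\to1}\le2\sup_{u\in[-1,1]^S}|u^T\Delta u|$. Subtracting an independent copy of the pool gives a pool of twice the intensity, with independent uniform signs $\sigma_J$ on its items. The map $t\mapsto t^2/\|w_J\|_1$ is $2$-Lipschitz on $|t|\le\|w_J\|_1$. Symmetrization and contraction therefore give
$$\mathbb E\sup_u|u^T\Delta u|\le\frac4\Lambda\sum_{x\in S}\mathbb E\Big|\sum\sigma_JA_{xJ}\Big|\le\frac4\Lambda\sum_{x\in S}\sqrt{2\Lambda L(M\mathbf 1_R)_x}.$$
The last step uses $A_{xJ}^2\le A_{xJ}$. Moreover,
$$\sum_{x\in S}L(M\mathbf 1_R)_x\le|S|^2/r+L\delta|S|+\phi_ar\le3r.$$
By Cauchy–Schwarz, $\mathbb E\|\Delta\|_{\infty\to1}\le24r/\sqrt\Lambda$.

Let $Z$ be the computed solution. The block diagonal matrix with blocks $\mathbf 1\mathbf 1^T$ on $S$ and $Z_{S'S'}$ on $S'$ is feasible. Comparing objective values gives
$$\big\langle\widetilde M_{SS}-\tfrac1{2r}\mathbf 1\mathbf 1^T,\mathbf 1\mathbf 1^T-Z_{SS}\big\rangle\le2\big\langle\widetilde M_{SS'}-\tfrac1{2r}\mathbf 1\mathbf 1^T,Z_{SS'}\big\rangle+\frac{\gamma r}{16}.$$

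On the left, the term involving $LE_{SS}$ is at most $4L\delta r$ in absolute value. Indeed, $\mathbf 1\mathbf 1^T$ and $Z_{SS}$ are positive semidefinite with traces at most $2r$. The term involving $\Delta$ is at most $3\|\Delta\|_{\infty\to1}$ in absolute value.

Put $X=r^{-2}\sum_{x\in S}\|Z_x-\mathbf 1_S\|_1$. Since the entries of $Z$ lie in $[0,1]$, rearranging yields
$$X\le8L\delta+\frac6r\|\Delta\|_{\infty\to1}+\frac4r\mathbf 1^T\widetilde M_{SS'}\mathbf 1+\frac\gamma8.$$
Thus $\mathbb EX\le8L\delta+144/\sqrt\Lambda+4\phi_a+\gamma/8\le\gamma/2$.

The row sum constraint ensures $X\le4$. By Hoeffding's inequality and convexity, (4) fails with probability at most $e^{-\gamma^2L/32}\le\delta^2$. Finally, Lemma 10 and Markov's inequality show that $O(\delta^2k)$ clusters have $\phi_a>\gamma/32$, in expectation. □

**Lemma 12.** *Each good cluster has a subset $D_a\subseteq R_a$, with $|R_a\setminus D_a|\le0.02r$, on which $f_1$ is a constant non-blank label $j(a)$. These labels are distinct.*

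*Proof.* Let $D_a$ consist of the vertices of $R_a$ whose rows are within $0.05r$ of $\mathbf 1_{R_a}$. The size bound follows from (4). These vertices are dense and mutually neighboring.

Suppose that $x$ is dense and its row is within $0.25r$ of $\mathbf 1_{R_a}$. Every neighbor of $x$ has a row within $0.35r$ of $\mathbf 1_{R_a}$, and so has mass at least $r/2$ on $R_a$. By (4) and the symmetry of $\bar Z$, at most $2\gamma r$ vertices outside $R_a$ have this much mass on $R_a$. Hence $x$ has a neighbor in $D_a$, and its row is in fact within $0.15r$ of $\mathbf 1_{R_a}$.

By induction along paths, the whole component of $D_a$ stays within this distance. Different cluster indicators are at distance at least $1.98r$, so the components are distinct. □

### Refinement and query count

*Proof of Proposition 9.* Call a label *correct* at $x\in C_a$ if $a$ is good and the label is $j(a)$.

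*Step 4.* Condition on $R$ and $f_1$, and let $a$ be good. For $x\in R_a$, the numbers of successes with roots inside and outside $D_a$ are Poisson. Their means are $L^2(M\mathbf 1_{D_a})_x$ and $L^2(M\mathbf 1_{R\setminus D_a})_x$.

Apply (3) to $D_a$ and to $R_a\setminus D_a$. Also note that $L(F\mathbf 1_R)_x>0.1$ for at most $10\phi_ar$ vertices of $R_a$. Apart from $O((L^2\delta^2+\phi_a)r)$ vertices, the two means are therefore at least $0.87L$ and at most $0.22L$, respectively. Each remaining vertex is labeled correctly with probability at least $1-2e^{-cL}$.

Let $B_a\subseteq R_a$ be the set where $f_2$ is incorrect, and put $\beta_a=|B_a|/r\le2$. Since $L^2\delta^2\le\delta$, we obtain
$$\mathbb E[\beta_a^2\mid R,f_1]=O(\delta^2+\phi_a^2).\tag{5}$$

*Step 5(a).* Now condition also on $f_2$. Let $h_y$ be the probability that $f_3(y)$ is incorrect, and let $\bar h_a$ be its average over $C_a$.

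If $a$ is good, (3) gives $(M\mathbf 1_R)_y\ge1/(2L)$ for all but $O(L\delta^2s)$ vertices of $C_a$. For each remaining vertex, the first success has root $z$ with probability proportional to $M_{yz}$. Hence
$$h_y\le e^{-L/2}+2L(M\mathbf 1_{B_a})_y+2L(F\mathbf 1_R)_y.$$
Moreover,
$$\tfrac Ls\mathbf 1_{C_a}^TM\mathbf 1_{B_a}\le\beta_a+\delta\sqrt{L\beta_a}\le2\beta_a+L\delta^2.$$
Averaging gives $\bar h_a=O(\delta+\beta_a+\chi_a)$. For other clusters, $\bar h_a=1$. By (5) and Lemmas 10 and 11,
$$\mathbb E\sum_a\bar h_a^2=O(\delta^2k).\tag{6}$$

*Steps 5(b) and 6.* Let $p_x$ be the conditional probability that one repetition of Step 5 labels $x$ incorrectly. Since $M\mathbf 1=\mathbf 1+E\mathbf 1$, we have $(M\mathbf 1)_x\ge1/2$ for all but $4\delta^2n$ vertices.

Let $h^{(a)}$ equal $h$ on $C_a$ and zero elsewhere. The pool in Step 5(b) is independent of $f_3$. So every remaining $x\in C_a$ satisfies
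$$p_x\le e^{-L/2}+2(F\mathbf 1)_x+2\bar h_a+2|(Eh^{(a)})_x|.$$
We have $\|F\mathbf 1\|^2\le4\delta^2n$ and $\sum_a\|Eh^{(a)}\|^2\le\delta^2n$. Together with (6), this gives $\mathbb E\sum_xp_x^2=O(\delta^2n)$.

The three repetitions are conditionally independent. The majority at $x$ is therefore incorrect with probability at most $3p_x^2$. The correct vertices occupy at most $k$ classes, so the number of vertices outside the $k$ largest classes is at most the number of incorrect ones. The final merging thus at most doubles the error bound.

*Queries.* Drawing all pools costs $O(k^mL)$ in expectation. The remaining queries are column reads and tests.

Suppose first that $R$ is regular. Steps 2 and 4 cost $O(L^2|R|\kappa_R)=O(Ln\kappa_R)$. By optional stopping, a vertex $y$ that scans $\mathrm{Pool}(S,t)$ until its first success makes at most
$$\kappa_S\min\{t,1/(M\mathbf 1_S)_y\}$$
tests in expectation. By (3), Step 5(a) costs $O(\kappa_R(Ln+L^3\delta^2n))=O(Ln\kappa_R)$. Step 5(b) costs $O(\kappa(n+L\delta^2n))=O(n\kappa)$.

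Since $\mathbb E\kappa_R=\kappa/L$, these costs total $O(n\kappa)$. An irregular $R$ has probability at most $\delta^2$ and costs $O(L^2n\kappa)$, so it also contributes $O(n\kappa)$. □

*Proof of Theorem 3.* By (1), every hypergraph in $\mathcal H_\psi(\eta)$ satisfies $\|M-\Pi\|\le2\eta$. Run Algorithm 1 with $\delta=c\sqrt\varepsilon$, for a small absolute constant $c$. If $C$ is large, then $2\eta\le\delta\le\delta_0$ and $s\ge\delta^{-2}\log n$. So Proposition 9 applies, and the expected error is at most $\varepsilon$.

It remains to bound $\kappa$. By Cauchy–Schwarz,
$$\kappa\le s^{-m}\sqrt{n^{m-1}}\,\|A^T\mathbf 1\|\le s^{-m}\sqrt{2n^ms^m}=\sqrt2\,k^{m/2}.\tag{7}$$
For unweighted hypergraphs, we also have $\kappa=\operatorname{tr}M\le k+2\eta n\le3\eta n$. This proves the upper bound.

If $\eta\ge C_1k^{1-m/2}$, the lower bound follows from Propositions 5 and 6. Otherwise, $s\ge\eta^{-2}$ gives $\eta n\ge k/\eta\ge k^{m/2}/C_1$. In that case,
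$$n\min\{k^{m/2},\eta n\}\ge\frac{k^m}{C_1^2\eta}=\Omega\big(k^m\log(1/\varepsilon)\big),$$
so Proposition 5 alone suffices. The second statement is Proposition 8. □

Inequality (7) holds for all weights in $[0,1]$. Hence, under the hypotheses of Theorem 3, the complexity is also $\Theta(nk^{m/2})$ for such weighted hypergraphs when $\eta n\ge k^{m/2}$.

## Conclusion

In this paper, we determined, up to constants, the error and the query complexity of hypergraph partitioning under the multilinear SVD condition, for equal clusters and the range (2). The known error bound can be improved by a factor of order $k$, and no further. When $\eta n\ge k^{m/2}$, the optimal cost is $\Theta(nk^{m/2})$. This is smaller than the cost of uniform column sampling and Nyström approximation by a factor $\Omega(k^{m/2-1})$. Our upper bound does not cover unequal clusters, and our query lower bounds concern algorithms that see only affinities. Access to the coordinates of the data may permit further savings.
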